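# Tight Message Bounds for Direct Data Delivery in Massively Parallel Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

In each level of the sorting algorithms of Axtmann, Bingmann, Sanders and Schulz, each of $p$ processors sends one piece of its $n/p$ elements to each of $r$ groups, and every group must share its data evenly. Their delivery algorithms guarantee $O(r)$ messages per processor deterministically and about $2r$ with high probability. We determine how far this can be improved when elements travel directly to their destination. For groups of at least two processors and $n/p\ge 6r^2$, the worst case optimum is
$$r+\sqrt{r(1-r/p)}\pm O(1).$$
Under the same assumptions, we determine the entire trade-off between messages sent, messages received and load imbalance, up to additive constants in the message counts. A deterministic parallel algorithm attains the displayed bound using $O(\log p)$ additional startups for planning.

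## 1 Introduction

Sorting moderate amounts of data on a large machine is often limited by message startups. The multi-level algorithms RLM-sort and AMS-sort of Axtmann et al. [2] therefore divide the $p$ processing elements (PEs) into only $r$ groups and recurse within the groups. In one level, every PE partitions its data into $r$ *pieces*, one per group. A *data delivery* algorithm then decides which member of the group gets which elements. It may cut a piece to balance the load, but a cut costs another message.

The known guarantees for this step leave a gap. Assigning elements by a prefix sum produces fewer than $r+1$ messages per PE on average, yet one PE may receive $\Omega(p)$ of them. The deterministic algorithm in [2, Section 4.3.1] limits every PE to $O(r)$ messages, and its analysis allows $3r$ received pieces. The randomized algorithm in [2, Appendix A] achieves $(2+o(1))r$ for $r=\omega(\log p)$. The obvious lower bound is $r$, and the average suggests that $r+O(1)$ should be possible.

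We show that the leading constant is indeed one, but that $r+O(1)$ is impossible. Either the senders or the receivers can be held to $r+O(1)$ messages, and the other side then needs $r+\Omega(r)$. More precisely, suppose every PE may send $r+s$ and receive $r+t$ messages, and let $\sigma=\sqrt{r(1-r/p)}$. For $p\ge 2r$ and $n/p\ge 6r^2$, perfectly balanced direct delivery is

- impossible for some input if $(s+1)(t+2)\le\sigma^2$, and
- possible for every input if $s,t\ge7$ and $(s-6)(t-7)\ge\sigma^2$.

For example, one experimental configuration in [2] has $p=2048$, $r=128$ and $n/p=10^5$. Here the worst case optimum lies between 138 and 146 messages per PE, whereas $2r=256$.

Our bounds extend to imbalance $\varepsilon$. Up to additive constants in $s$ and $t$, and a factor $1-r/p$ in $s$, the boundary of the feasible region is
$$\sqrt{t/r}+\sqrt{\varepsilon}=1/\sqrt{s}\,.$$

Section 4 collects three simple tools. Section 5 constructs the hard inputs, and Section 6 gives the matching assignment. In Section 7 we compute the assignment in parallel and apply it to the two sorting algorithms.

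## 2 Preliminaries

We write $a..b$ for $\{a,\ldots,b\}$. There are $r\ge2$ groups of $q=p/r\ge2$ PEs each. (For $q=1$ there is nothing to decide.) Every PE initially holds $h=n/p$ elements, where $h$ is a positive integer.

### 2.1 Model of Computation

As in [2], PEs are single-ported, and a message of $\ell$ words costs time $\alpha+\beta\ell$. A word holds $\Omega(\log n)$ bits. The black box $\mathrm{Exch}(p,h,m)$ is the time for an exchange in which each PE sends and receives at most $h$ words in at most $m$ messages. Our subject is the smallest possible third argument.

### 2.2 The Data Delivery Problem

An *instance* is a nonnegative integer $p\times r$ matrix $(x_{ij})$ with row sums $h$ and column sums $qh$. Entry $x_{ij}$ is the size of the piece of PE $i$ for group $j$. The *volume* of a set of pieces is their total size.

A *delivery* assigns every element to a PE of its group. Elements are sent directly, so there is one message for each sender–receiver pair with at least one element. We also count a message from a PE to itself. Omitting it changes the counts by at most one.

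For integers $s,t\ge0$ and $\varepsilon\ge0$, an *$(s,t,\varepsilon)$-delivery* is one in which every PE sends at most $r+s$ messages, receives at most $r+t$ messages, and receives at most $(1+\varepsilon)h$ elements. Since loads are integers, we assume throughout that $\varepsilon h$ is an integer.

Both of our bounds are expressed by the function
$$G(\varepsilon,\tau)=\min_{\ell\in1..q-1}\left(\frac{q\,\varepsilon}{q-\ell}+\frac{q\,\tau}{\ell}\right).$$
It satisfies $G(0,\tau)=\tau q/(q-1)$ and
$$(\sqrt\varepsilon+\sqrt\tau)^2\le G(\varepsilon,\tau)\le\frac{q}{q-1}(\sqrt\varepsilon+\sqrt\tau)^2. \tag{1}$$
The left inequality is Cauchy–Schwarz. For the right one, take $\ell=1$ if $\tau=0$. Otherwise let $f=\sqrt\tau/(\sqrt\varepsilon+\sqrt\tau)$ and $\ell=\lceil f(q-1)\rceil$, so that $\ell\ge f(q-1)$ and $q-\ell\ge(1-f)(q-1)$.

## 3 More Related Work

Axtmann and Sanders [3] implement the deterministic delivery algorithm of [2]. It speeds up sorting by a factor of up to 5.2 on an adversarial input. Their guarantee remains $O(r)$ messages.

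For a single group, delivery is bin packing with splittable items and cardinality constraints. This problem was introduced by Chung et al. [8], and approximation schemes are known for it and its dual [9, 11]. Beaumont et al. [7] solve a related allocation problem when each server may exceed its degree bound by one. These works constrain the receivers only. Our senders also have a budget, which all $r$ groups must share, and this causes the square root term.

We take the separation of small and large pieces from [2], and the wrap-around rule from McNaughton [13]. The tools in the next section are also known.

## 4 Building Blocks

### 4.1 Matrix Rounding

The following is a standard consequence of the integrality of network flows.

**Lemma 1** (Bacharach [4]). *The entries of a real matrix can each be rounded to their floor or ceiling so that every row sum and every column sum also becomes its floor or ceiling.*

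### 4.2 Dealing

To *deal* items to $q$ PEs, we sort them by decreasing size and hand them out cyclically.

**Lemma 2.** *Dealing $N$ items of size at most $z$ gives each PE at most $\lceil N/q\rceil$ items. The loads are nonincreasing in the order in which the PEs are served, and they differ by at most $z$.*

*Proof.* Append items of size zero as needed. In each round, an earlier PE gets at least as much as a later one. The last PE gets at least as much in each round as the first PE gets in the next round. So it trails the first PE by at most the size of the first item. ∎

### 4.3 Mixing

We also need an order in which volume grows in proportion to the number of items. This is the one-dimensional Steinitz lemma. We construct the order by prefix sums and merging, an idea used for alias tables by Hübschle-Schneider and Sanders [10].

Consider items with sizes in $[0,\mu]$ and mean size $\bar y$. An item of size $y>\bar y$ is *high* and has surplus $y-\bar y$. Any other item is *low* and has deficit $\bar y-y$. List each kind in any order. The key of a high item is the total surplus of the high items before it. The key of a low item is the total deficit of the low items up to and including it. Merge the two lists by key.

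**Lemma 3.** *In this order, the volume $Y_m$ of the first $m$ items satisfies $m\bar y\le Y_m\le m\bar y+\mu$.*

*Proof.* Let $E$ and $D$ be the total surplus and deficit of the prefix, so that $Y_m-m\bar y=E-D$. Over all items, surplus and deficit are equal.

If the prefix contains no low item or all high items, then $D\le E$. Otherwise its last low item has key $D$ and precedes a high item with key $E$. Again $D\le E$.

If the prefix contains no high item or all low items, then $E\le D$. Otherwise let $e$ be the surplus of its last high item and $d$ the deficit of the next low item. Their keys give $E-e\le D+d$. Hence $E-D\le e+d\le\mu$. ∎

## 5 Inputs That Force Many Messages

The idea is to make nearly all pieces for some groups slightly too small, so that $r+t$ of them do not fill a PE. The missing volume belongs to a few senders. Many receivers then need data from these senders, who must cut their pieces often. Since these senders also have data for every other group, they cannot save messages elsewhere.

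Let $h\ge6r^2$, $\tau=(t+2)/r$, $g=s+1$ and $G=G(\varepsilon,\tau)$. Assume that $gG\le1$. Let $\ell$ attain the minimum in the definition of $G$, and put
$$\delta=\frac{\ell\varepsilon}{q-\ell},\qquad \gamma=\tau+\delta=\frac{\ell G}{q}<1 .$$
In particular $t<r$. Since $G\ge\tau\ge2/r$, we also have $g\le r/2$.

Call PEs $1..\ell$ *skewed* and groups $1..g$ *special*. Each skewed PE first puts one element into each of its $r$ pieces. Write the remaining $\ell(h-r)$ elements of the skewed PEs in a row, PE by PE. Divide this row into $g$ consecutive blocks whose sizes differ by at most one. Block $j$ is destined for special group $j$.

A piece is *heavy* if it contains an element of this row. The row has $\ell-1$ boundaries between PEs and $g-1$ boundaries between blocks. So there are at most $\ell+g-1$ heavy pieces.

The other $p-\ell$ PEs supply the remaining volume of each group in equal shares. The matrix of these shares is nonnegative, with row sums $h$ and integer column sums. Rounding it with Lemma 1 completes the instance.

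**Lemma 4.** *In an $(s,t,\varepsilon)$-delivery for this instance, at least $\ell+1$ PEs of every special group receive elements of heavy pieces.*

*Proof.* The skewed PEs contribute at least
$$\ell+\lfloor\ell(h-r)/g\rfloor\ge\ell G(h-r)=q\gamma(h-r)$$
elements to a special group. There are $p-\ell>q(r-1)$ other PEs. Thus a piece for this group that is not heavy has size at most
$$\frac{h-\gamma(h-r)}{r-1}+1<\frac{(1-\gamma)h}{r-1}+3 .$$
A PE that receives nothing from heavy pieces therefore has load less than
$$\begin{aligned}(r+t)\left(\frac{(1-\gamma)h}{r-1}+3\right)&\le(1-\gamma)h+\frac{(t+1)(1-\gamma)}{r-1}\,h+6r\\ &\le(1-\gamma)h+\frac{t+1}{r}\,h+\frac hr=(1-\delta)h .\end{aligned}$$
The second step uses $1-\gamma\le1-1/r$ and $h\ge6r^2$. If the group had $q-\ell$ such PEs, its total load would be less than
$$(q-\ell)(1-\delta)h+\ell(1+\varepsilon)h=qh,$$
a contradiction. ∎

**Theorem 1.** *If $h\ge6r^2$ and*
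$$(s+1)\cdot G\!\left(\varepsilon,\frac{t+2}{r}\right)\le1,$$
*then some instance has no $(s,t,\varepsilon)$-delivery.*

*Proof.* Suppose the above instance has one. By Lemma 4, heavy pieces cause at least $g(\ell+1)$ messages. The skewed PEs have at least $\ell r-(\ell+g-1)$ other pieces, all nonempty. Together they send at least
$$g(\ell+1)+\ell r-(\ell+g-1)=\ell(r+s)+1$$
messages. So one of them sends more than $r+s$. ∎

The theorem excludes the existence of a delivery, so neither randomization nor global knowledge helps. It also does not depend on pieces with a single element. If $gG\le1/2$, the same proof works when each skewed PE starts by putting $\lfloor h/2r\rfloor$ elements into every piece.

## 6 Delivering with Few Messages

We allow a sender one cut for every $\theta$ elements it holds. For this section, fix an integer $\theta$ and a real number $\tau\ge0$ with
$$0<6\theta<h\qquad\text{and}\qquad\frac{\theta}{h-6\theta}\le G(\varepsilon,\tau). \tag{2}$$
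Empty pieces are discarded. A piece is *large* if its size is at least $\theta$, and *small* otherwise. A group is *coarse* if its large pieces have volume at least $3q\theta$, and *fine* otherwise. Within a group, we number the PEs $1..q$.

### 6.1 Coarse Groups

Here the large pieces suffice to even out the loads. Let $x_1\ge x_2\ge\cdots$ be the piece sizes, followed by a zero, and let $X_m=x_1+\dots+x_m$. Choose the smallest $m$ with
$$X_m\ge3q\max\{x_{m+1},\theta\}.$$
The index of the last large piece satisfies this condition. Hence $m$ exists and $x_m\ge\theta$. By minimality, $X_{m-1}<3qx_m$. So $V=X_m/q$ satisfies
$$V\ge3\theta,\qquad V\ge3x_{m+1},\qquad V<\tfrac72x_m .$$

Deal all pieces after the first $m$. The loads have mean $h-V$ and differ by at most $V/3$. Every PE therefore lacks between $2V/3$ and $4V/3$ elements to reach load $h$. Write the first $m$ pieces in a row, and give the PEs consecutive intervals of exactly the lengths they lack.

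**Lemma 5.** *Every PE of a coarse group receives $h$ elements in at most $r+6$ messages. Only large pieces are cut, and a piece of size $x$ is cut at most $x/\theta$ times.*

*Proof.* Dealing gives a PE at most $r$ pieces. Its interval has length at most $4V/3<5x_m$, so it contains at most four whole pieces and meets at most six. Cuts are at least $2V/3\ge2\theta$ apart. A piece of size $x\ge\theta$ is thus cut at most $\lceil x/(2\theta)\rceil\le x/\theta$ times. ∎

### 6.2 Fine Groups

Now small pieces may have to be cut as well. A sender can only afford this for a few of its small pieces, so the groups have to agree on which ones. We proceed in four steps.

**Head and tail.** Chop each large piece of size $x$ into $\lceil x/\theta\rceil$ *chunks* of size at most $\theta$. This takes fewer than $x/\theta$ cuts for the piece, and fewer than $3q$ cuts for the group.

The small pieces have volume more than $q(h-3\theta)>3q\theta$. Take them in order of decreasing size until their volume first reaches $2q\theta$, and call the pieces taken *candidates*. Chunks and candidates form the *head*, which has volume less than $(5q+1)\theta$.

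The remaining pieces form the *tail*. Let $N$ be their number, $T$ their volume, and $A=T/q$. Then $h-6\theta<A\le h$, so the tail is nonempty. Let $\mu$ be the largest size in the tail. Every candidate has size at least $\mu$.

**Choosing donors.** This step treats all fine groups together. Form a $p\times r$ matrix with entry $x_{ij}/\theta<1$ for each candidate, and zero elsewhere. The column of a fine group has sum at least $2q$. After rounding by Lemma 1, it contains at least $2q$ ones. Call exactly $2q$ of the corresponding pieces *donors*. If the candidates of PE $i$ have volume $C_i$, then PE $i$ owns at most $\lceil C_i/\theta\rceil$ donors. Donors are the only small pieces that will be cut.

**Placing the head.** Deal the donors in the order $1,\ldots,q$, so that each PE gets two. Deal the other head items in the order $q,\ldots,1$. Let $v_b$ be the resulting load of PE $b$.

By Lemma 2, $(v_b)$ is the sum of a nonincreasing and a nondecreasing sequence, each varying by at most $\theta$. Hence $|v_b-v_{b'}|\le\theta$ for all $b,b'$. The mean is $\bar v=h-A<(5+1/q)\theta$. For any set $B$ of $\ell$ PEs,
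$$\sum_{b\in B}(v_b-\bar v)=\frac1q\sum_{b\in B}\sum_{b'\notin B}(v_b-v_{b'})\le\frac{\ell(q-\ell)}{q}\,\theta . \tag{3}$$
With $\ell=1$, this gives $v_b<6\theta<h$.

The share of the tail that PE $b$ can take is limited by its free space and by its message budget. We express both limits in the nonnegative integer *quota*
$$c_b=\min\bigl\{(1+\varepsilon)h-v_b,\ \lceil(1+\tau)A\rceil\bigr\}.$$

**Lemma 6.** *The quotas sum to at least $T$.*

*Proof.* Let $B$ be the set of PEs for which the first term attains the minimum, and let $\ell=|B|$. For $b\in B$ we have $c_b=A+\varepsilon h-(v_b-\bar v)$. Using $h\ge A$ and (3), we get
$$\sum_bc_b-T\ \ge\ A\bigl(\ell\varepsilon+(q-\ell)\tau\bigr)-\frac{\ell(q-\ell)}{q}\,\theta .$$
The right side is clearly nonnegative for $\ell\in\{0,q\}$. For all other $\ell$, it is nonnegative because (2) implies
$$\theta\le A\cdot G(\varepsilon,\tau)\le A\left(\frac{q\varepsilon}{q-\ell}+\frac{q\tau}{\ell}\right).\qquad∎$$

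**Placing the tail.** Order the tail as in Lemma 3, with $\bar y=T/N\ge1$. For $b\in0..q$, define the integers
$$W_b=\min\{T,\ c_1+\dots+c_b\},\qquad m_b=\lceil W_b/\bar y\rceil,\qquad o_b=Y_{m_b}-W_b .$$
By Lemma 6, $W_q=T$. Thus $m_q=N$ and $o_0=o_q=0$. Lemma 3 gives $0\le o_b<\bar y+\mu\le2\mu$.

Assign tail pieces $m_{b-1}+1..m_b$ to PE $b$. Then reassign $o_b$ elements from the two donors dealt to PE $b$ to PE $b+1$. These donors have enough elements, since each has size at least $\mu$. Each donor is cut at most once. Only the assignment changes, and the elements still travel directly from their owner.

**Lemma 7.** *Every PE of a fine group receives at most $(1+\varepsilon)h$ elements in fewer than $(1+\tau)r+8$ messages.*

*Proof.* The final load of PE $b$ is
$$v_b+(Y_{m_b}-Y_{m_{b-1}})-o_b+o_{b-1}=v_b+W_b-W_{b-1}\le v_b+c_b\le(1+\varepsilon)h .$$
Let $H$ be the number of head items. The PE is dealt at most $\lceil H/q\rceil$ of them and gets at most two further parts of donors. Its number of tail pieces is
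$$m_b-m_{b-1}<\frac{c_b}{\bar y}+1<\frac{(1+\tau)A+1}{\bar y}+1\le(1+\tau)\frac Nq+2 .$$
Since $H+N<p+3q$ and $N\le p$, the total is less than
$$\frac{H+N}{q}+\tau\frac Nq+5<(1+\tau)r+8.\qquad∎$$

### 6.3 The Resulting Trade-Off

It remains to count the messages of a sender $i$. Let $L_i$ be the volume of its large pieces. In both kinds of groups, a large piece of size $x$ is cut at most $x/\theta$ times. Including its donors, PE $i$ makes at most
$$\lfloor L_i/\theta\rfloor+\lceil C_i/\theta\rceil\le\lceil h/\theta\rceil \tag{4}$$
cuts. So it sends at most $r+\lceil h/\theta\rceil$ messages. We obtain the following counterpart of Theorem 1.

**Theorem 2.** *If $s,t\ge7$ and*
$$(s-6)\cdot G\!\left(\varepsilon,\frac{t-7}{r}\right)\ge1,$$
*then every instance has an $(s,t,\varepsilon)$-delivery.*

*Proof.* First suppose that $s$ divides $h$. Then $\theta=h/s$ and $\tau=(t-7)/r$ satisfy (2). By (4), every PE sends at most $r+s$ messages. By Lemmas 5 and 7, it receives at most $(1+\varepsilon)h$ elements in fewer than $r+t+1$ messages.

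In general, apply this to the instance multiplied by $s$, and divide the result by $s$. This gives a fractional flow from pieces to receivers, with integer supplies $x_{ij}$ and integer receiver capacities $(1+\varepsilon)h$. By flow integrality, there is an integer flow using only the same edges. It needs no additional messages. ∎

Let $M_\varepsilon$ be the least $M$ such that every instance has a delivery with loads at most $(1+\varepsilon)h$ in which each PE sends at most $M$ and receives at most $M$ messages.

**Corollary 1.** *Let $h\ge6r^2$, $\sigma=\sqrt{r(1-r/p)}$ and $\rho=\min\{\sqrt r,1/\varepsilon\}$. Then*
$$r+\sigma-2<M_0<r+\sigma+8\qquad\text{and}\qquad r+\frac\rho8-2<M_\varepsilon<r+\rho+8 .$$

*Proof.* Some instance has no empty piece, so $d=M_\varepsilon-r\ge0$.

For $\varepsilon=0$ we have $G(0,u/r)=u/\sigma^2$. The conditions of Theorems 1 and 2 become $(s+1)(t+2)\le\sigma^2$ and $(s-6)(t-7)\ge\sigma^2$. Hence $(d+1)(d+2)>\sigma^2$ and $d\le\lceil\sigma\rceil+7$.

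In general, (1) gives $\varepsilon+\tau\le G(\varepsilon,\tau)\le4(\varepsilon+\tau)$. Theorem 2 then yields $d\le\lceil\rho\rceil+7$. Theorem 1 yields $4(d+2)\bigl(\varepsilon+(d+2)/r\bigr)>1$, which fails if $d+2\le\rho/8$. ∎

## 7 Computing the Assignment in Parallel

Saving startups in the exchange is only useful if planning needs few of them. We therefore work with tables of constant size records, $O(r)$ per PE, padded to equal length. We use three operations.

- *Sorting.* Sort locally, then run a sorting network on the PEs, replacing each comparator by a merge and split [6]. The network of [1] has depth $O(\log p)$, which gives time $O((\alpha+\beta r+r)\log p)$.
- *Scanning.* Segmented prefix sums and segmented broadcasts take time $O(r+(\alpha+\beta)\log p)$.
- *Lookup.* To find the record with a given key, or its predecessor, sort the queries together with the table, scan, and sort the queries back.

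We first explain how to choose the donors, since this step needs a different method. Call an entry of the donor matrix *open* if it is not an integer. The open entries are the edges of a bipartite graph on senders and groups. We apply two rules.

1. On a cycle, alternately add and subtract the same amount until an entry reaches 0 or 1. This preserves all row and column sums.
2. If a sender has exactly one open entry, set it to 1. Its row sum becomes the ceiling of its original value, and no column sum decreases.

Suppose that neither rule applies within a set of rows. Their $e$ open entries then form a forest. If $k$ senders are incident to these entries, then $2k\le e\le k+r-1$. Hence $e<2r$, however many rows the set has.

We can therefore combine the rows along a reduction tree of depth $O(\log p)$. Each node unites the open entries of its children, applies the rules, and passes fewer than $2r$ entries upwards. The root rounds the remaining entries as in Lemma 1, and the decisions travel back down. Every row sum ends at most at its original ceiling, and every column of a fine group retains sum at least $2q$. With dynamic trees, cycle canceling and rounding on $O(r)$ edges take time $O(r\log r)$ [14, 12].

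**Theorem 3.** *Let $s\ge8$, $t\ge7$, $s,t=O(r)$, $h\ge s^2$ and*
$$(s-7)\cdot G\!\left(\varepsilon,\frac{t-7}{r}\right)\ge1 .$$
*Then an $(s,t,\varepsilon)$-delivery can be computed deterministically with $O(\log p)$ startups per PE, in time*
$$O\bigl((\alpha+\beta r+r\log r)\log p\bigr).$$

*Proof.* Take $\theta=\lceil h/s\rceil$ and $\tau=(t-7)/r$. From $h\ge s^2$ we get $\theta\le h/(s-1)$. So (2) holds and $\lceil h/\theta\rceil\le s$. The construction of Section 6 thus gives the required delivery. We have shown that the donors can be chosen within the bound. The remaining steps need a constant number of table operations, as follows.

Create one record per piece and one per PE. Sort the pieces by group and decreasing size. Scans give their ranks and prefix volumes. These determine the type of each group, the index $m$ of Section 6.1, the candidates and the tail. Sorting back informs the owners. Each owner creates at most $s$ additional records by chopping.

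Dealing consists of sorting and taking ranks modulo $q$. Sorting by receiver and scanning gives the loads. A scan over the PE records then gives the interval boundaries for coarse groups and the values $W_b$ for fine groups.

In a coarse group, sort the piece boundaries together with the interval boundaries. Every nonempty gap between consecutive boundaries is one assigned part. In a fine group, two scans and a sort produce the order of Lemma 3. Another scan and lookups give each tail piece its receiver, and each PE record its value $o_b$ and its donors.

Finally, combine parts with the same sender and receiver, and number the messages of each sender and of each receiver. Every PE fetches its two message lists with $O(r)$ lookups. ∎

The network of [1] has impractical constants. Batcher's network [5] can be used at the cost of another factor $O(\log p)$.

For $\varepsilon=0$ and $n/p\ge(\sqrt r+8)^2$, we can choose $s=t=\lceil\sigma\rceil+7$. Data delivery then takes time
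$$\mathrm{Exch}\bigl(p,\tfrac np,\ r+\lceil\sigma\rceil+7\bigr)+O\bigl((\alpha+\beta r+r\log r)\log p\bigr).$$
In RLM-sort, the second term is covered by the bound $O((\alpha\log p+\beta r+r\log\frac np)\log n)$ that [2] already charges for multisequence selection. Conversely, every instance occurs in the first level of RLM-sort: give the elements for group $j$ keys from the $j$-th of $r$ consecutive ranges. For $n/p\ge6r^2$, no direct delivery algorithm can therefore improve our worst case message count for that level by ten or more.

In AMS-sort, the row and column sums may be uneven. Choose $h$ so that they are at most $h$ and $qh$, respectively. Rows and columns then have the same total shortfall, so the wrap-around rule can add virtual elements until equality holds. Our upper bounds apply to the padded instance, and dropping the virtual elements adds no messages.

## 8 Conclusion

For groups of at least two PEs and $n/p\ge6r^2$, we have determined the worst case number of messages for direct data delivery up to an additive constant. The factor two in the earlier bound can be removed, but perfect balance costs $\Theta(\sqrt r)$ further messages. Imbalance $\varepsilon$ reduces this excess to $\Theta(\min\{\sqrt r,1/\varepsilon\})\pm O(1)$.

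The lower bound takes the pieces as given. It does not cover algorithms that forward elements through other PEs or move the splitters to save messages. It also remains to be seen whether a simpler planning algorithm can turn the saved startups into shorter running times in practice.
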